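# Near-Optimal Oracle-Efficient Contextual Learning with Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal regret exponents of oracle-efficient adversarial contextual bandits in the small separator setting of Syrgkanis, Krishnamurthy and Schapire (2016). The learner chooses among $K$ actions, competes with $N$ policies, and knows $d$ contexts that distinguish every pair of policies. We show that their follow the perturbed leader algorithm has regret $d^{1/4}(\log N)^{3/4}\sqrt{KT}$, up to factors logarithmic in $K$ and $T$. Their bound was $O(d^{3/4}KT^{2/3}\sqrt{\log N})$. With complete information the rate is $d^{1/4}(\log N)^{3/4}\sqrt T$, which also improves the $\sqrt{dT\log N}$ rate of Block and Shetty (2025). We then prove that no algorithm making polynomially many oracle calls can improve any of these exponents. Both the upper and the lower bounds extend to contextual combinatorial optimization and to semi-bandit feedback.

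## 1. Introduction

In contextual online learning, a learner repeatedly sees a context, takes an action and suffers a loss, and its total loss is compared with that of the best of $N$ policies. Exponential weighting gives regret $O(\sqrt{T\log N})$ when all losses are observed, and $O(\sqrt{KT\log N})$ under bandit feedback (Auer et al., 2002). It does so by enumerating the policies. An *oracle-efficient* learner instead accesses them through polynomially many calls to an offline optimizer. In general this is not enough (Hazan and Koren, 2016), so some structure is needed.

Syrgkanis, Krishnamurthy and Schapire (2016), henceforth SKS, gave a condition that places no restriction on the arriving contexts. It requires a known set of $d$ contexts, called a *separator*, on which no two policies coincide. Their algorithm adds random losses on the separator and follows the leader. They asked whether oracle-based algorithms can match the regret of inefficient ones, and called for a better understanding of the separator condition. We show that with a separator they cannot, and we identify the rate that they can attain.

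**Overview of results.** Section 2 proves an isolation inequality that does not depend on the dimension. It implies that the stability of the perturbed leader is governed by its entropy, however many coordinates are perturbed. Sections 3 and 4 apply it with complete information and with semi-bandit feedback. Section 5 gives nearly matching lower bounds.

For $K$ ordinary actions and $\log N\le d$, the rates are as follows. Here $\gamma>0$ is an arbitrarily small constant.

| | Complete information | Bandit feedback |
|---|---|---|
| SKS | $d^{3/4}\sqrt{KT\log N}$ | $d^{3/4}KT^{2/3}\sqrt{\log N}$ |
| Block and Shetty (2025), $K=2$, leading term | $\sqrt{dT\log(NT)}$ | not treated |
| Theorems 4 and 5 | $d^{1/4}(\log N)^{3/4}\sqrt T$ | $(d\log N)^{1/4}\sqrt{KT\log(NKT)}$ |
| Lower bound, Theorem 6 | $d^{1/4}(\log N)^{3/4-\gamma}\sqrt T$ | $d^{1/4}(\log N)^{3/4-\gamma}\sqrt{KT}$ |

The lower bounds hold when $d$ is polynomial in $\log N$ and the stated rate is at most $T$.

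**Other related work.** Separators go back to Goldman et al. (1993). Dudík et al. (2017) and Wang et al. (2022) extended the perturbation method to more general matrices. Neel et al. (2019) proved that separator perturbations make the probability of each policy multiplicatively stable. Block and Shetty (2025) proved a Gaussian version of this property, and theirs is the best earlier complete information bound for separators that we know of. For a general separator, all of these stability bounds grow polynomially with $d$. Ours does not involve $d$. Its one-dimensional ingredient is a hazard rate condition, as in Abernethy et al. (2015).

Another line of work assumes that the contexts are i.i.d. or known in advance (Rakhlin and Sridharan, 2016; Syrgkanis, Luo, Krishnamurthy and Schapire, 2016). For i.i.d. contexts, Banihashem and Hajiaghayi (2026) recently obtained near-optimal bandit regret. They also bound stability by the entropy of the leader, but they average over a random context, which is not possible here.

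The closest lower bound is due to Wu (2026). It shows that polynomially many oracle calls cannot avoid $\Omega(\sqrt{d\log N})$ mistakes on $d$ known points. Random embeddings, a union bound over halfspaces, and a coupling with a reference execution all appear in that paper, and we use all three. Embeddings account for only about $\sqrt{d\log N}$ of the phases in our hard instance. We gain a further factor of nearly $\log N$ from a new construction based on parities.

## 2. Perturbed Leaders and Isolation

We work in the model of SKS. Actions form a set $\mathcal A\subseteq\{0,1\}^K$, and each has at most $m$ nonzero coordinates. We identify an action with its support. Ordinary $K$-action problems have $m=1$. The class $\Pi$ consists of $N\ge2$ maps from contexts to $\mathcal A$.

In round $t$, an adversary who knows the past picks an outcome $(x^t,f^t)$, where $x^t$ is a context and $f^t:\mathcal A\to\mathbb R$ is a loss. The learner sees $x^t$ and plays $a^t$. We write $f^t(\pi)=f^t(\pi(x^t))$ and $\|f\|_*=\max_{a\in\mathcal A}|f(a)|$, and define
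$$\mathrm{Regret}=\max_{\pi^\star\in\Pi}\ \mathbb E\sum_{t=1}^T\big(f^t(a^t)-f^t(\pi^\star)\big).$$

**Definition 1 (Oracle).** Given a finite list of outcomes, the oracle returns a policy of least total loss, breaking ties by a fixed order. It accepts the adversary's losses and all linear losses.

**Definition 2 (Settings).** The learner knows a set $X$ of $d$ contexts. In the *small separator* setting, any two policies differ somewhere on $X$. In the *transductive* setting, every $x^t$ belongs to $X$.

In the transductive setting we identify policies that agree on $X$, so $X$ is always a separator.

> **Algorithm 1: Context-FTPL$(X,\epsilon)$, from SKS.** In each round $t$:
> 1. For every $x\in X$, draw a fresh vector $\xi_x\in\mathbb R^K$ with independent Laplace$(\epsilon)$ coordinates, of density $\frac\epsilon2e^{-\epsilon|u|}$.
> 2. Call the oracle on the past outcomes together with the outcomes $(x,\langle\cdot,\xi_x\rangle)$ for $x\in X$.
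> 3. Play the action of the returned policy.

Let $p^t$ be the law of this policy given the first $t-1$ outcomes. Logarithms are natural unless a base is shown. Put
$$\mathrm{Stab}_t=\sum_\pi\big(p^t(\pi)-p^{t+1}(\pi)\big)f^t(\pi),\qquad W=\sqrt{dm\log N}+\log N.$$
We quote simplified rates for $\log N=O(dm)$, where $W=O(\sqrt{dm\log N})$. Since $N\le(K+1)^{dm}$, they hold in general with an extra factor $\log^{1/4}(K+1)$.

The first lemma is the usual decomposition (Kalai and Vempala, 2005; SKS), with the error term optimized.

**Lemma 1.** *For every sequence of outcomes and every $\pi^\star\in\Pi$,*
$$\sum_t\Big(\sum_\pi p^t(\pi)f^t(\pi)-f^t(\pi^\star)\Big)\le\sum_t\mathrm{Stab}_t+\frac{3W}\epsilon .$$

SKS control stability in the separator setting by a union bound over all $dK$ perturbed coordinates, as in the isolation lemma of Mulmuley et al. (1987). We replace it with the following inequality.

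**Theorem 2 (Dimension-Free Isolation).** *Let $V\subseteq\{0,1\}^k$, let $c:V\to\mathbb R$ be arbitrary, and let $\xi$ have independent Laplace$(\epsilon)$ coordinates. For $v\in V$ and $\delta\ge0$, define*
$$P_v(\delta)=\Pr\big[c(v)+\langle\xi,v\rangle+\delta<c(u)+\langle\xi,u\rangle\ \text{ for all }u\in V\setminus\{v\}\big].$$
*Then $P_v(\delta)\ge P_v(0)^{\exp(3\epsilon\delta/2)}$.*

**Corollary 3 (Stability).** *Let $g:V\to[0,\infty)$. Let $p$ and $p'$ be the laws of the minimizers of $c+\langle\xi,\cdot\rangle$ and $c+g+\langle\xi,\cdot\rangle$. Then*
$$\sum_v\big(p(v)-p'(v)\big)g(v)\le\frac{3\epsilon}2\sum_vp(v)\log\frac e{p(v)}\;g(v)^2.$$

To prove the theorem, we group the competitors of $v$ by the last coordinate in which they differ from it. Then $v$ wins exactly when the noise passes a sequence of one-dimensional tests. Demanding a margin at worst raises the probability of passing each test to a fixed power, and this power does not accumulate across tests. Appendix A has the proofs for this section.

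## 3. Learning with Complete Information

Here the learner observes $f^t$ after round $t$. The losses need not be linear.

**Theorem 4 (Complete Information Regret).** *Against any adaptive adversary, Algorithm 1 satisfies the following.*

1. *In the small separator setting,*
$$\mathrm{Regret}\le6\epsilon\log(eN)\sum_{t=1}^T\mathbb E\|f^t\|_*^2+\frac{3W}\epsilon .$$
2. *In the transductive setting, the same bound holds with $\log(eN)$ replaced by $\log(e\min\{N,|\mathcal A|\})$.*

*For losses in $[0,1]$ and the best $\epsilon$, the first bound is $O\big((dm)^{1/4}(\log N)^{3/4}\sqrt T\big)$.*

The corresponding stability coefficients in Theorem 2 of SKS are $4Kd$ and $4K$. Since $\log N\le Kd$ and $\log|\mathcal A|\le K$, ours are never larger by more than a constant factor. The proof is in Appendix B.

**Example 1 (Sparse disjunctions).** Consider disjunctions of at most $r$ out of $d$ Boolean variables. The unit vectors form a separator, and $\log N\le r\log(d+1)$. The regret is therefore $O(d^{1/4}(r\log d)^{3/4}\sqrt T)$. The general bounds of SKS and of Block and Shetty grow as $d^{3/4}$ and $d^{1/2}$ on this class. ∎

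## 4. Learning with Semi-Bandit Feedback

Now let $f^t(a)=\langle a,\ell^t\rangle$ with $\ell^t\in[0,1]^K$. The learner observes $\ell^t(j)$ only for $j\in a^t$. We again keep the algorithm of SKS, which uses the geometric resampling of Neu and Bartók (2013).

> **Algorithm 2: Context-Semi-Bandit-FTPL$(X,\epsilon,L)$, from SKS.** In each round $t$:
> 1. Choose $a^t$ by running Algorithm 1 on the past contexts and estimates $\hat\ell^1,\dots,\hat\ell^{t-1}$.
> 2. For each $j\in a^t$, repeat that oracle call with fresh noise until the returned action at $x^t$ contains $j$, making at most $L$ attempts. Let $J^t(j)$ be the number of attempts.
> 3. Set $\hat\ell^t(j)=J^t(j)\ell^t(j)$ for $j\in a^t$, and $\hat\ell^t(j)=0$ otherwise.

**Theorem 5 (Semi-Bandit Regret).** *In the small separator setting, against any adaptive adversary, Algorithm 2 satisfies*
$$\mathrm{Regret}\le3\epsilon mKT\log(eNL)+\frac{3W}\epsilon+\frac{KT}{eL}.$$
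*It makes at most $1+mL$ oracle calls per round. For $L=\lceil\sqrt{KT}\rceil$ and the best $\epsilon$, its regret is*
$$O\big((dm\log N)^{1/4}\sqrt{mKT\log(NKT)}\big).$$

The estimate for a rarely played coordinate has large variance. Corollary 3 weights this variance by the probability of the policies that use the coordinate, and the two effects cancel. The proof is in Appendix C.

## 5. Lower Bounds for Oracle-Based Learners

**Definition 3.** A *$Q$-call learner* knows $X$, $\mathcal A$, $N$ and $T$. It accesses $\Pi$ only through the oracle, which it calls at most $Q$ times in every execution. A call may contain any finite list of contexts with any real linear losses, and the oracle reveals the entire minimizing policy. The learner may randomize, use unlimited computation, and play any action in $\mathcal A$.

**Theorem 6 (Oracle Lower Bound).** *There is an absolute constant $c>0$ such that, for all $\alpha\ge1$ and $\gamma\in(0,1)$, there are $\beta>0$ and $n_0$ with the following property. Suppose that*
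$$n:=\lfloor\log N\rfloor\ge n_0,\qquad n\le dm\le n^\alpha,\qquad K,Q\le\exp(n^\beta),\qquad T\ge K\ge2,$$
*and that $m=1$ or $K\ge4m$. There is an action set, consisting of the $K$ singletons when $m=1$, on which every $Q$-call learner suffers*

1. *with semi-bandit feedback,* $\ \mathrm{Regret}\ge c\min\{mT,\ (dm)^{1/4}n^{3/4-\gamma}\sqrt{mKT}\}$;
2. *with complete information,* $\ \mathrm{Regret}\ge c\,m\min\{T,\ (dm)^{1/4}n^{3/4-\gamma}\sqrt T\}$.

*Each bound holds for some class of at most $N$ policies with a separator of size $d$, and some fixed sequence of contexts and loss vectors in $[0,1]^K$.*

The first bound matches Theorem 5. After the losses are divided by $m$, the second matches the first part of Theorem 4. More precisely, when $K,T\le\exp(n^{\beta/2})$, both algorithms respect the budget $\exp(n^\beta)$, and the upper and lower bounds differ by a factor $O(n^\gamma)$.

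The theorem also separates the two settings. For transductive contextual bandits SKS obtain regret $O(d^{1/4}\sqrt{KT\log N})$, which is unattainable with a separator of the same size.

The proof, in Appendix D, arranges the policies in about $(dm)^{1/2}n^{3/2}$ layers. The game has one phase per layer, and each phase has a new context and a secret good action. Only policies beyond layer $j$ encode the secret of phase $j$. During that phase, any oracle call is overwhelmingly likely to prefer a policy in layer $j$ or earlier to all of them. The learner must therefore solve a fresh bandit problem in every phase.

## 6. Discussion

With a small separator, the perturbed leader of SKS has the optimal regret exponents among oracle-efficient algorithms. For ordinary actions, black-box access costs a factor of essentially $(d\log N)^{1/4}$ over exponential weighting, under either kind of feedback.

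Our lower bound loses a factor $(\log N)^\gamma$ and assumes that $dm$ is polynomial in $\log N$. It would be interesting to remove the loss and to understand larger separators. The bound also concerns general classes and linear queries, so particular classes or richer oracles may allow smaller regret.

---

# Supplementary Material

## A. Omitted Proofs from Section 2

### A.1 Proof of Lemma 1

Fix one draw of the noise and write $\xi(\pi)=\sum_{x\in X}\langle\pi(x),\xi_x\rangle$. Let $\Phi_t$ be the minimum of $\xi(\pi)+\sum_{\tau\le t}f^\tau(\pi)$, attained at $\pi^{t+1}$. Then $f^t(\pi^{t+1})\le\Phi_t-\Phi_{t-1}$, so
$$\sum_tf^t(\pi^{t+1})\le\sum_tf^t(\pi^\star)+\xi(\pi^\star)-\min_\pi\xi(\pi).$$
Take expectations. The noise is symmetric, so it remains to show that $\mathbb E\max_\pi\xi(\pi)\le3W/\epsilon$.

For $0<r\le\epsilon/2$, the Laplace moment generating function is $(1-r^2/\epsilon^2)^{-1}\le e^{2r^2/\epsilon^2}$. Each $\xi(\pi)$ is a sum of at most $dm$ independent terms. Hence
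$$\mathbb E\max_\pi\xi(\pi)\le\frac1r\log\sum_\pi\mathbb Ee^{r\xi(\pi)}\le\frac{\log N}r+\frac{2dmr}{\epsilon^2}.$$
For $r=\epsilon\min\{1/2,\sqrt{\log N/(2dm)}\}$, this is at most $(2\log N+2\sqrt{2dm\log N})/\epsilon\le 3W/\epsilon$. ∎

### A.2 Proof of Theorem 2

Put $r=e^{3\epsilon\delta/2}\ge1$, and let $F$ be the Laplace distribution function. Then $F'=\epsilon\min\{F,1-F\}$. Concavity gives $u\log(1/u)\ge(\log2)\min\{u,1-u\}$ on $[0,1]$. So the derivative of $\log\log(1/F)$ has absolute value at most $\epsilon/\log2\le3\epsilon/2$, and
$$F(\theta-\delta)\ge F(\theta)^r\qquad\text{for all }\theta\in\mathbb R\cup\{+\infty\}.\tag{1}$$

The variables $g_i=(2v_i-1)\xi_i$ are independent Laplace$(\epsilon)$ variables, and $\langle\xi,v-u\rangle=\sum_{i:u_i\ne v_i}g_i$. Let $U_i$ be the set of $u\in V\setminus\{v\}$ whose last disagreement with $v$ is at coordinate $i$. Define
$$\theta_i(g_1,\dots,g_{i-1})=\min_{u\in U_i}\Big(c(u)-c(v)-\sum_{l<i:\,u_l\ne v_l}g_l\Big),$$
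with $\min\emptyset=+\infty$. Each $\theta_i$ is nonincreasing in every argument, and
$$P_v(\delta)=\Pr[g_i<\theta_i-\delta\text{ for all }i].$$

For $0\le i\le k$, let
$$A_i=\Pr[g_l<\theta_l\ \forall l>i\mid g_1,\dots,g_i],\qquad B_i=\Pr[g_l<\theta_l-\delta\ \forall l>i\mid g_1,\dots,g_i].$$
The function $A_i$ is nonincreasing in $g_i$. We prove $B_i\ge A_i^r$ by downward induction, starting from $A_k=B_k=1$. With $g_1,\dots,g_{i-1}$ fixed,
$$\begin{aligned}B_{i-1}&=F(\theta_i-\delta)\,\mathbb E[B_i\mid g_i<\theta_i-\delta]\\&\ge F(\theta_i)^r\,\big(\mathbb E[A_i\mid g_i<\theta_i-\delta]\big)^r\\&\ge F(\theta_i)^r\,\big(\mathbb E[A_i\mid g_i<\theta_i]\big)^r=A_{i-1}^r.\end{aligned}$$
The first inequality uses (1), the induction hypothesis and Jensen's inequality. The second uses the monotonicity of $A_i$. The case $i=0$ is the theorem. ∎

### A.3 Proof of Corollary 3

Ties have probability zero, so $p(v)=P_v(0)$. Since $g\ge0$, we have $p'(v)\ge P_v(g(v))$.

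Let $h(\delta)=p(v)^{\exp(3\epsilon\delta/2)}$, so that $h\le p(v)$. Because $u\log(e/u)$ increases on $[0,1]$,
$$-h'=\tfrac{3\epsilon}2\,h\log(1/h)\le\tfrac{3\epsilon}2\,p(v)\log\frac e{p(v)}.$$
Theorem 2 now gives
$$p(v)-p'(v)\le h(0)-h(g(v))\le\tfrac{3\epsilon}2\,g(v)\,p(v)\log\frac e{p(v)}.$$
Multiply by $g(v)$ and sum over $v$. ∎

## B. Omitted Proofs from Section 3

**Proof of Theorem 4.** The noise is fresh in each round. Given the past and the adversary's current choice, the learner's expected loss is therefore $\sum_\pi p^t(\pi)f^t(\pi)$. Lemma 1 holds for every realized sequence, so it suffices to bound $\mathrm{Stab}_t$.

The map $\pi\mapsto(\pi(x))_{x\in X}\in\{0,1\}^{dK}$ is injective. Apply Corollary 3 to its image, taking $c$ to be the past loss and $g=f^t-\min_af^t(a)\in[0,2\|f^t\|_*]$. Subtracting a constant does not change $\mathrm{Stab}_t$, and $p^t$ has entropy at most $\log N$. Hence $\mathrm{Stab}_t\le6\epsilon\log(eN)\|f^t\|_*^2$ in both settings.

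In the transductive setting, also condition on all the noise except $\xi_{x^t}$. Let $V=\{\pi(x^t):\pi\in\Pi\}$. For $a\in V$, let $c(a)$ be the least value of the past loss plus the conditioned noise, among policies with $\pi(x^t)=a$. The leader's action minimizes $c+\langle\xi_{x^t},\cdot\rangle$, and the next leader's action at $x^t$ minimizes the same function plus $f^t$. Corollary 3 gives $\mathrm{Stab}_t\le6\epsilon\log(e|\mathcal A|)\|f^t\|_*^2$. ∎

## C. Omitted Proofs from Section 4

**Proof of Theorem 5.** Define $p^t$ and $\mathrm{Stab}_t$ using the estimated losses. Let $\mathbb E_t$ condition on the past and on $(x^t,\ell^t)$. Put $q_j=\sum_{\pi:j\in\pi(x^t)}p^t(\pi)$, and omit coordinates with $q_j=0$ from the sums below.

A geometric variable with success probability $q$ has second moment at most $2/q^2$. Its truncation at $L$ has mean $(1-(1-q)^L)/q$. Since also $\hat\ell^t(j)\le L$, we get
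$$\mathbb E_t\hat\ell^t(j)=\big(1-(1-q_j)^L\big)\ell^t(j),\qquad\mathbb E_t\hat\ell^t(j)^2\le\min\{2/q_j,L\}.$$
In expectation, the estimates do not overstate the comparator's loss. They understate the learner's loss by at most $\sum_jq_j(1-q_j)^L\le K/(eL)$ per round. So Lemma 1 gives
$$\mathrm{Regret}\le\sum_t\mathbb E\,\mathrm{Stab}_t+\frac{3W}\epsilon+\frac{KT}{eL}.$$

By Cauchy–Schwarz, $\langle a,\hat\ell^t\rangle^2\le m\sum_{j\in a}\hat\ell^t(j)^2$. By concavity,
$$\sum_{\pi:j\in\pi(x^t)}p^t(\pi)\log\frac e{p^t(\pi)}\le q_j\log\frac{eN}{q_j}.$$
Applying Corollary 3 to the policies, as in Appendix B, we obtain
$$\mathbb E_t\mathrm{Stab}_t\le\frac{3\epsilon m}2\sum_j\min\{2,Lq_j\}\log\frac{eN}{q_j}.$$
Each summand is at most $2\log(eNL)$. For $q_j\ge1/L$ this is immediate. For $q_j<1/L$ it holds because $q\log(eN/q)$ increases on $(0,1]$. ∎

## D. Omitted Proofs from Section 5

Write $\Omega_k=\{-1,1\}^k$. A *halfspace* is a set $H=\{z\in\Omega_k:w(z)\ge\tau\}$ with $w$ affine. Since the cube is finite, we may perturb $w$ and $\tau$ without changing $H$, so that $w$ is injective on $\Omega_k$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

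We use the Chernoff bounds for a sum $S$ of independent indicators with mean $\mu$:
$$\Pr[S\le\mu/2]\le e^{-\mu/8},\qquad\Pr[S\ge2\mu]\le e^{-\mu/3},\qquad\Pr[S\ge s]\le2^{-s}\quad(s\ge6\mu).$$

### D.1 Shifting a Halfspace

**Lemma 7.** *Let $0\le b_i\le\min\{a_i,1\}$ and $\sum_ib_i^2=\nu$. Let $G(x)=\Pr[\langle a,y\rangle\ge x]$ for a uniform sign vector $y$. For all $x$ and all $1\le t\le\nu/64$,*
$$G(x-t)\le e^{257t}G(x)+2e^{-\nu/8}.$$

*Proof.* Call $y$ typical if $\langle b,y\rangle\le\nu$ and $\sum_ib_i^2y_i\le\nu/2$. By Hoeffding's inequality, $y$ is atypical with probability at most $2e^{-\nu/8}$.

Put $r=64t/\nu\le1$. Form $y'$ by changing each coordinate $y_i=-1$ to $+1$, independently with probability $rb_i$. Let $U$ be the sum of $b_i$ over the changed coordinates.

Given a typical $y$, the mean of $U$ lies in $[16t,64t]$, and its variance is at most its mean. By Chebyshev's inequality, $8t\le U\le96t$ with probability at least $3/4$. In that case
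$$\langle a,y'\rangle\ge\langle a,y\rangle+t,\qquad\langle b,y'\rangle\le\nu+192t\le4\nu.$$

The density of $y'$ relative to the uniform law is $\prod_i(1+rb_iy'_i)\le e^{r\langle b,y'\rangle}$. This is at most $e^{256t}$ wherever $\langle b,y'\rangle\le4\nu$. Hence $\frac34\big(G(x-t)-2e^{-\nu/8}\big)\le e^{256t}G(x)$. ∎

### D.2 Two Random Maps

Let $V\subseteq\Omega_{k'}$ be nonempty. A *chart* from $\Omega_k$ to $V$ is a surjection $\phi$ from a subset $\operatorname{dom}\phi\subseteq\Omega_k$ onto $V$ with the following property: for every affine $w$, the function
$$w^\phi(v)=\max\{w(z):\phi(z)=v\}$$
agrees on $V$ with an affine function. A halfspace $H$ *touches* $\phi$ if it meets $\operatorname{dom}\phi$. It *covers* $\phi$ if $\phi(H\cap\operatorname{dom}\phi)=V$.

A distribution over charts has *strength* $\nu$ if two independent draws have intersecting domains with probability at most $e^{-\nu}$, and every halfspace $H$ satisfies
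$$\Pr[H\text{ touches }\phi]\le C_0\Pr[H\text{ covers }\phi]+C_0e^{-\nu/C_0}.\tag{2}$$
Here $C_0$ is an absolute constant, large enough for the next two lemmas. The first uses a variant of the embedding of Wu (2026).

**Lemma 8 (Embeddings).** *Let $\nu$ be a sufficiently large integer, $|V|\le e^\nu$ and $k\ge2\nu^2k'$. There is a distribution of strength $\nu$ over bijective charts from $\Omega_k$ to $V$.*

*Proof.* Fix $k'$ disjoint blocks of $2\nu^2$ coordinates. Independently choose a uniform coordinate $i_l$ in each block $l$, and a uniform $y\in\Omega_k$. Let $\psi(v)$ be $y$ with coordinate $i_l$ multiplied by $v_l$ for each $l$. The map $\psi$ is affine and injective, so its inverse on $\psi(V)$ is a chart. Each $\psi(v)$ is uniform, so two independent domains intersect with probability at most $|V|^22^{-k}\le e^{-\nu}$.

To prove (2), we may assume by symmetry that $w(z)=\langle a,z\rangle$ with all $a_i>0$. Rescale $w$ and $\tau$ so that $b_i=\min\{a_i,1\}$ satisfies $\sum_i b_i^2=\nu$. Define $G$ as in Lemma 7. Call a coordinate *light* if $a_i\le1/\nu$, and *heavy* if $a_i>1$. Put
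$$Z=\sum_{l:\,i_l\text{ not light}}b_{i_l},\qquad Y_v=\sum_{l:\,i_l\text{ light}}a_{i_l}y_{i_l}v_l.$$

A coordinate that is not light has $b_i\le\nu b_i^2$, so $\mathbb EZ\le1/2$. As $Z$ is a sum of independent $[0,1]$ variables,
$$\mathbb Ee^{rZ}\le\exp\big((e^r-1)/2\big)\qquad(r\ge0).\tag{3}$$
The inequality $\cosh x\le1+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm\nu Y_v}\le e^{\nu/2}$. So, outside an event of probability $4e^{-\nu/2}$, we have $|Y_v|\le2$ for every $v\in V\cup\{(1,\dots,1)\}$. The light coordinates then contribute at most $4$ in absolute value to $w(\psi(v))-w(y)$. We work outside this event in the next two steps.

*Covering.* The event $Z<1$ has probability at least $1/2$, is independent of $y$, and implies that no heavy coordinate is chosen. If also $w(y)\ge\tau+6$, then $\psi(V)\subseteq H$. Thus
$$\Pr[\text{cover}]\ge\tfrac12G(\tau+6)-4e^{-\nu/2}.$$

*Touching.* Let $y^+$ be $y$ with the chosen heavy coordinates set to $+1$. Touching implies $w(y^+)\ge\tau-4-2Z$. At most $Z$ heavy coordinates are chosen. So, given the chosen coordinates, this inequality has probability at most $2^ZG(\tau-4-2Z)$. When $10+2Z\le\nu/64$, Lemma 7 bounds this by
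$$2^Z\big(e^{257(10+2Z)}G(\tau+6)+2e^{-\nu/8}\big).$$
By (3), the remaining case has probability at most $Ce^{-c\nu}$. Averaging and using (3) again,
$$\Pr[\text{touch}]\le C\,G(\tau+6)+Ce^{-c\nu}.$$
The two bounds give (2). ∎

**Lemma 9 (Parities).** *Let $k$ be sufficiently large, and let the positive integers $k',\nu$ satisfy*
$$\nu\log^2k\le k,\qquad k'\log^2k\le\nu,\qquad k'^2\log^2k\le\sqrt{k\nu}.$$
*There is a distribution of strength $\nu$ over charts from $\Omega_k$ to $V$ whose domains have at most $4^\nu$ points.*

*Proof.* It suffices to treat $V=\Omega_{k'}$, since restricting a chart to the preimage of $V$ preserves all the claims.

*Construction.* Let $r=\lceil\log_2k\rceil$ and $R=2^r$. Form $u=\lfloor k/r\rfloor\ge2\nu$ blocks of $r$ coordinates, and fix the leftover coordinates to $+1$. Each block can hold $R$ different *words*. For each block, make three independent choices:

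- a uniform ordered pair of distinct words;
- a status, *open* with probability $\nu/u$ and *closed* otherwise;
- a uniform *tag* in $[k']$.

The domain consists of the points in which every closed block holds its first word and every open block holds either of its two words. Output coordinate $l$ is $-1$ if an odd number of the open blocks with tag $l$ hold their second word, and $+1$ otherwise.

If every tag occurs on an open block, the map is onto. Maximization over a fiber then splits into a separate problem for each output bit, so the map is a chart. We first prove (2) without conditioning on this event.

Write $w$ as a constant plus a sum of values of blocks, and let $Y$ be its maximum over the domain. Touching means $Y\ge\tau$. In each block, rank the words by their values $\alpha_1<\dots<\alpha_R$, and call $\alpha_{3R/4}-\alpha_{R/4}$ the *spread* of the block. Let $\Lambda>0$ be a median of the spreads, and put $\sigma=\frac\Lambda2\sqrt{u/\nu}$.

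*Closed blocks provide slack.* At least $u/2$ blocks have spread at least $\Lambda$. With probability at least $1/16$, such a block is closed and its two words differ in value by at least $\Lambda$. The number $J$ of blocks for which this happens is thus at least $u/64$, except with probability $e^{-u/256}$.

Condition on the statuses and the unordered pairs, and suppose $J\ge u/64$. Then $Y/\sigma$ is a constant plus $\sum_i a_iy_i$, where the signs $y_i$ are independent and uniform and $a_i\ge0$. On those $J$ blocks, $a_i\ge\sqrt{\nu/u}$. Apply Lemma 7 with $t=1$, taking $b_i=\sqrt{\nu/(64J)}$ on these blocks and $b_i=0$ elsewhere, so that $\sum_i b_i^2=\nu/64$. Averaging gives
$$\Pr[Y\ge\tau]\le C\Pr[Y\ge\tau+\sigma]+Ce^{-c\nu}.\tag{4}$$

*Open blocks provide near-ties.* Put
$$\delta=\sigma/k',\qquad\zeta=\min\Big\{\frac14,\frac\delta{8\Lambda}\Big\}=\min\Big\{\frac14,\frac{\sqrt{u/\nu}}{16k'}\Big\},\qquad g=\lfloor\zeta R\rfloor.$$
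Since $R\ge k\ge k'\log^4k$, we have $g\ge\zeta R/2$.

In a block of spread at most $\Lambda$, call a rank $i\in(R/2,3R/4]$ *crowded* if $\alpha_i-\alpha_{i-g}\le\delta$. By telescoping,
$$\sum_{R/2<i\le3R/4}(\alpha_i-\alpha_{i-g})\le g\Lambda\le\delta R/8.$$
So at least $R/8$ ranks are crowded. The better word of the pair has rank $i$ with probability $2(i-1)/(R(R-1))$, so it has a crowded rank with probability at least $1/8$. Therefore, except with probability $e^{-\nu/128}$, at least $\nu/32$ open blocks have a better word of crowded rank.

Condition on the statuses, the first words of the closed blocks, and the better words of the open blocks. These determine $Y$. The tags and the worse words of the open blocks remain independent, and each worse word is uniform over the lower ranks.

Call an open block *near-tied* if its two values differ by at most $\delta$. An open block with a crowded better word is near-tied and has a given tag with probability at least $\zeta/(2k')$. If there are at least $\nu/32$ such blocks, the probability that some tag has no near-tied block is at most
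$$k'\exp\big(-\nu\zeta/(64k')\big)\le\tfrac12.$$
The last inequality holds because the hypotheses give
$$\frac{\nu\zeta}{k'}=\min\Big\{\frac\nu{4k'},\frac{\sqrt{u\nu}}{16k'^2}\Big\}\ge c\log^{3/2}k.$$

Suppose every tag has a near-tied block. Starting from the maximizer of $w$, we can reach any output by switching at most one such block per tag. This lowers $w$ by at most $k'\delta=\sigma$. Hence
$$\Pr[\text{cover}]\ge\tfrac12\big(\Pr[Y\ge\tau+\sigma]-e^{-\nu/128}\big).$$
With (4), this proves (2) for the unconditioned map.

*Conditioning.* Finally, condition on the event that every tag occurs on an open block and at most $2\nu$ blocks are open. Its probability is at least $1-k'e^{-\nu/k'}-e^{-\nu/3}\ge1/2$. Covering implies the first requirement, and the second fails with probability at most $e^{-\nu/3}$. So (2) persists with a larger constant.

The domains now have at most $4^\nu$ points. Two of them intersect only if their pairs share a word in every block, which has probability at most $4(4/R)^u\le e^{-\nu}$. ∎

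### D.3 Constructing the Layers

From now on $\alpha$ and $\gamma$ are fixed, $n$ is sufficiently large, and $o(\cdot)$ refers to $n\to\infty$. Put
$$k_0=dm,\quad D_0=\lceil\alpha+\log_2(24/\gamma)\rceil,\quad\beta=\frac\gamma{128D_0},\quad\lambda=n^{2\beta},\quad\rho=e^{-\lambda},\quad s=k_0^4.$$
Thus $K,Q\le e^{\sqrt\lambda}$.

**Dimensions.** For $h=1,2,\dots$, as long as $k_{h-1}>n^{\gamma/4}$, set $\kappa_h=\min\{k_{h-1},n\}$ and $B_h=\lfloor\kappa_h/\lambda^3\rfloor$, and define level $h$ as follows.

- If $k_{h-1}>n^3$, it is an *embedding level*, with $\nu_h=n$ and $k_h=\lfloor k_{h-1}/(2n^2)\rfloor$.
- Otherwise it is a *parity level*, with $\nu_h=\lfloor\kappa_h/\lambda\rfloor$ and $k_h=\lfloor(k_{h-1}\kappa_h)^{1/4}/\lambda^2\rfloor$.

At every level $\kappa_h\ge\lambda^{16}$ and $k_h\ge\lambda$. At a parity level $k_{h-1}\le\kappa_h^3$, so $k_h\le\kappa_h/\lambda^2$. Since $\lambda$ exceeds every fixed power of $\log n$, the three hypotheses of Lemma 9 hold there.

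An embedding level divides the dimension by at least $n^2$. A parity level reduces it to at most its square root. So the number $D$ of levels is at most $D_0$.

Let $\mu(k)=k^{1/2}\min\{k,n\}^{3/2}$. At an embedding level, $k_h\ge k_{h-1}/(3n^2)\ge n/3$, so $\mu(k_{h-1})/\mu(k_h)\le9n$. At a parity level, $\mu(k_h)=k_h^2\ge\sqrt{k_{h-1}\kappa_h}/(4\lambda^4)$, so the ratio is at most $4\lambda^4\kappa_h$. In both cases the ratio is at most $\lambda^8B_h$. Since $\mu(k_D)\le n^{\gamma/2}$, telescoping gives
$$P:=\prod_{h=1}^DB_h\ge\frac{\mu(k_0)}{\mu(k_D)\lambda^{8D}}\ge(dm)^{1/2}n^{3/2-\gamma}.\tag{5}$$
Also $P\le n^D$.

**Families of charts.** Let $V_D=\Omega_{k_D}$. For $h=D,\dots,1$, let $\mathcal F_h$ consist of $\lceil e^{\lambda B_h}\rceil=e^{o(\nu_h)}$ independent charts of strength $\nu_h$ from $\Omega_{k_{h-1}}$ to $V_h$. They are drawn using Lemma 8 or Lemma 9, according to the type of the level. Let $V_{h-1}$ be the union of their domains.

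The size of $V_{h-1}$ is at most $|\mathcal F_h||V_h|$ at an embedding level, and at most $|\mathcal F_h|4^{\nu_h}$ at a parity level. Hence every $V_h$ has size $e^{o(n)}$. This justifies the use of Lemma 8 and shows that $|V_0|\le N$.

For each tuple $(i_1,\dots,i_h)\in[B_1]\times\dots\times[B_h]$, define a random subfamily of $\mathcal F_h$. Set $\mathcal F(i_1,\dots,i_{h-1},1)=\mathcal F_h$. For $i<B_h$, obtain $\mathcal F(i_1,\dots,i_{h-1},i+1)$ by keeping each member of $\mathcal F(i_1,\dots,i_{h-1},i)$ with probability $\rho$. All these *thinning* steps use independent coins.

Call a family *flat* if it has at least $s$ members, and every halfspace that touches at least $s$ members covers some member.

**Lemma 10.** *With probability $1-o(1)$, the domains within each $\mathcal F_h$ are pairwise disjoint and every family $\mathcal F(i_1,\dots,i_h)$ is flat.*

*Proof.* Disjointness fails at level $h$ with probability at most $|\mathcal F_h|^2e^{-\nu_h}=o(1)$. The size of each subfamily is binomial with mean at least $e^\lambda\ge2s$. It is therefore below $s$ with probability at most $\exp(-e^\lambda/8)$.

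Given $V_h$ and the thinning coins, a subfamily consists of $R\le|\mathcal F_h|$ independent charts. Fix a halfspace, and let $p$ be the probability that it covers one such chart.

If $Rp\ge k_0^3$, it covers no member with probability at most $e^{-k_0^3}$. Otherwise, (2) bounds the expected number of touched members by $C_0k_0^3+1\le s/6$. It then touches at least $s$ members with probability at most $2^{-s}$.

Halfspaces in $\mathbb R^k$ have VC dimension $k+1$. By the Sauer–Shelah lemma, each of our cubes therefore has at most $2^{(k_0+1)^2}$ of them. A union bound over these halfspaces and the at most $DP$ subfamilies finishes the proof. ∎

By averaging, fix $\mathcal F_1,\dots,\mathcal F_D$, each with disjoint domains, so that all subfamilies are flat with probability $1-o(1)$ over the thinning coins alone. Call this event $\mathsf{Flat}$.

**Paths, colors and layers.** Let $K'=K$ if $m=1$, and $K'=\lfloor K/(2m)\rfloor\ge2$ otherwise. Since $|V_D|\ge2^\lambda\ge K$, we can color $V_D$ with $[K']$ so that every color is used.

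Each $z\in V_0$ has a unique *path* $(\phi_1,\dots,\phi_D)\in\mathcal F_1\times\dots\times\mathcal F_D$ for which $\phi_D\circ\dots\circ\phi_1(z)$ is defined. The *color* of $z$ is the color of this image.

Identify $[P]$ with $[B_1]\times\dots\times[B_D]$ in lexicographic order. For $j=(i_1,\dots,i_D)$, the *layer* $S_j$ consists of the points whose path satisfies $\phi_h\in\mathcal F(i_1,\dots,i_h)$ for every $h$. In particular $S_1=V_0$. The *depth* of $z$ is the largest $j$ with $z\in S_j$.

**Lemma 11 (Short Lists).** *Let $\mathcal E_h\subseteq\mathcal F_h$ be flat for each $h$, and let $w$ be affine. There is a list $\mathcal L\subseteq\bigcup_h\mathcal E_h$ of fewer than $(s+2)^D$ charts with the following properties, where a point is called listed if its whole path lies in $\mathcal L$.*

1. *There is a listed point of every color.*
2. *Suppose that, for some $l$, the path of $z$ satisfies $\phi_h\in\mathcal E_h$ for all $h\le l$, and $\phi_l\notin\mathcal L$. Then there is a listed point $z'$ of every color with $w(z')\ge w(z)$.*

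*Proof.* We use induction on the number of levels. With no levels, the empty list works.

Otherwise, take $s$ members of $\mathcal E_1$ with the largest values of $\max_{\operatorname{dom}\phi}w$, and let $\tau$ be the least of these values. The halfspace $\{w\ge\tau\}$ touches all $s$ of them, so it covers some $\phi^*\in\mathcal E_1$. Put these at most $s+1$ charts in $\mathcal L$. For each of them, say $\phi$, add the list for $w^\phi$ on the remaining levels. The total size is at most $(s+1)(s+2)^{D-1}$.

By induction, the list for $w^{\phi^*}$ has a listed point of each color in $V_1$. Since $\phi^*$ is covered, that point has a preimage $z'$ with $w(z')\ge\tau$. This proves the first property. It also proves the second when $\phi_1\notin\mathcal L$, because then $w(z)\le\tau$.

If $\phi_1\in\mathcal L$, then $l>1$, and the induction hypothesis applies to $v=\phi_1(z)$ and $w^{\phi_1}$. It gives a listed $v'$ of each color with $w^{\phi_1}(v')\ge w^{\phi_1}(v)\ge w(z)$. Take $z'$ to maximize $w$ on $\phi_1^{-1}(v')$. ∎

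### D.4 The Hard Instance

**Actions.** There are $K'$ *arms* and $2^m$ *code actions*. If $m=1$, the arms are the $K$ singletons, and the first two also serve as the code actions. If $m>1$, the arms are $K'$ disjoint sets of $m$ coordinates, and a code action selects one coordinate from each of $m$ further disjoint pairs. In both cases a code action encodes $m$ signs, and any linear loss is an affine function of these signs.

**Policies.** The context space is $[d]\cup(0,1)$, and $X=[d]$. Independently draw uniform contexts $x_1,\dots,x_P\in(0,1)$ and uniform secret arms $\theta_1,\dots,\theta_P\in[K']$. For a point $z\in V_0$ of depth $j$, the policy $\pi_z$ plays:

- on $i\in[d]$, the code action for the $i$th group of $m$ signs of $z$;
- on $x_{j'}$ with $j'<j$, the arm $\theta_{j'}$;
- on $x_j$, the arm given by the color of $z$;
- on every other context, arm $1$.

Let $\Pi=\{\pi_z:z\in V_0\}$. It has at most $N$ policies, and $X$ is a separator. The oracle breaks ties lexicographically in $z$.

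**Losses.** Let $\omega=K'$ for semi-bandit feedback and $\omega=1$ for complete information. Put
$$P'=\min\{P,\lfloor T/\omega\rfloor\},\qquad T_0=\lfloor T/P'\rfloor\ge\omega,\qquad\Delta=\tfrac18\sqrt{\omega/T_0}.$$
There are $P'$ phases of $T_0$ rounds each. Any remaining rounds have zero loss and are ignored.

Throughout phase $j$ the context is $x_j$. In each round, each arm receives an independent Bernoulli loss, which is shared by its $m$ coordinates. The mean is $\frac12-\Delta$ for $\theta_j$ and $\frac12$ for the other arms. Coordinates outside the arms have loss $1$.

An oracle call belongs to the phase of the most recently revealed context, or to phase $1$ if no context has been revealed.

**The reference game.** Define $\Pi_j$ like $\Pi$, with the depth of $z$ replaced by $\max\{j'\le j:z\in S_{j'}\}$. In the *reference game*, calls in phase $j$ are answered from $\Pi_j$. The real and reference games share all their randomness.

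Let $\mathcal G_j$ record the subfamilies indexed by prefixes of the tuples $j'\le j$. Then $\Pi_j$ is determined by $\mathcal G_j$, the contexts $x_1,\dots,x_j$ and the secrets $\theta_1,\dots,\theta_{j-1}$.

**Lemma 12 (Coupling).** *With probability $1-o(1)$, the event $\mathsf{Flat}$ holds and the two games have the same transcript.*

*Proof.* Consider a call in phase $j=(i_1,\dots,i_D)$ of the reference game. Condition on $\mathcal G_j$, on $x_1,\dots,x_j$, on the secrets, and on the transcript up to and including this call. Almost surely the call contains none of $x_{j+1},\dots,x_P$.

Write the loss that the call assigns to $\pi_z$ on $X$ as $-w(z)$, with $w$ affine. We implement the tie-breaking by a small perturbation of $w$ that depends only on the call. Policies with different $z$ then have different total losses, in both games.

Put $\mathcal E_h=\mathcal F(i_1,\dots,i_h)$, and suppose these families are flat. This condition is determined by $\mathcal G_j$. Call a member of $\mathcal E_h$ *promoted* if $i_h<B_h$ and it belongs to $\mathcal F(i_1,\dots,i_h+1)$. The coins that decide promotion are independent of everything we have conditioned on. So any given chart is promoted with conditional probability at most $\rho$.

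Call a point *hidden* if its depth exceeds $j$. For a hidden point, let $l$ be the first position at which its depth differs from $j$. Its path satisfies $\phi_h\in\mathcal E_h$ for all $h\le l$, and $\phi_l$ is promoted.

Let $\mathcal L$ be the list from Lemma 11, and let $z^*$ index the reference answer. Except with conditional probability $((s+2)^D+D)\rho$, no chart in $\mathcal L$ or on the path of $z^*$ is promoted. Assume this is so. Then $z^*$ is not hidden, and every listed point has depth exactly $j$.

Now let $z$ be hidden. Its promoted chart $\phi_l$ lies outside $\mathcal L$, so Lemma 11 gives a listed point $z'$ of color $\theta_j$ with $w(z')\ge w(z)$. In $\Pi$, both $\pi_z$ and $\pi_{z'}$ play $\theta_1,\dots,\theta_j$ on $x_1,\dots,x_j$. Both play arm $1$ on every other queried context outside $X$. So the real oracle prefers $\pi_{z'}$ to $\pi_z$.

The real answer is therefore not hidden. Points that are not hidden define the same policies in $\Pi$ and $\Pi_j$, and $z^*$ is the best of them. Hence the two oracles give the same answer to this call.

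The games coincide until the first call on which the answers differ. A union bound over the calls of the reference game bounds the failure probability by
$$\Pr[\neg\mathsf{Flat}]+Q\big((s+2)^D+D\big)\rho\le o(1)+n^{O(1)}e^{\sqrt\lambda-\lambda}=o(1).\qquad∎$$

### D.5 Proof of Theorem 6

We apply the change of measure argument of Auer et al. (2002) to phase $j$ of the reference game. Condition on the thinning coins, the contexts, the learner's randomness, and the secrets and losses of earlier phases. This fixes $\Pi_j$ and leaves $\theta_j$ uniform.

Let $\mathbb P_a$ be the law of the observations in the phase when $\theta_j=a$. Let $\mathbb P_0$ be their law when all arms have mean $\frac12$. Let $N_a$ count the plays of arm $a$, and let $O_a$ count the rounds in which its loss is observed. Under either kind of feedback, $\frac1{K'}\sum_aO_a\le T_0/\omega$.

The chain rule for relative entropy gives
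$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0O_a\le4\Delta^2\,\mathbb E_0O_a.$$
By Pinsker's and Jensen's inequalities,
$$\frac1{K'}\sum_a\frac{\mathbb E_aN_a}{T_0}\le\frac1{K'}+\Delta\sqrt{2T_0/\omega}\le\frac34.$$

So in the reference game, the learner misses the secret arm in at least $P'T_0/4$ rounds in expectation. Let $U$ be the number of such rounds in the real game. By Lemma 12, $\mathbb E[U\mathbf 1_{\mathsf{Flat}}]\ge P'T_0/5$.

On $\mathsf{Flat}$, the first part of Lemma 11 gives a point of $S_P$ with color $\theta_P$. Its policy $\pi^\star\in\Pi$ plays the secret arm in every phase. Given the class, the secrets and the past, every other action has expected loss larger by at least $m\Delta$. Conditional on $\mathsf{Flat}$, the expected regret against $\pi^\star$ is thus at least
$$\frac{m\Delta P'T_0}5\ge c\,m\sqrt{\omega P'T}\ge c\,m\min\{T,\sqrt{\omega PT}\}.$$
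Here we used $P'T_0\ge T/2$ and $\omega P'\ge\min\{\omega P,T/2\}$.

The class, the contexts and the losses are all drawn independently of the learner. Some fixed realization of them therefore attains this bound. Substituting (5), with $\omega=K'\ge K/(4m)$ for semi-bandit feedback and $\omega=1$ for complete information, proves both claims. ∎
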